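# A Coupon Collector Proof of Convergence to a Gradient Topology

Claude

*Autonomous unpublished manuscript*

*Abstract*— In this paper, we give a short proof of the convergence theorem of Terelius, Shi, Dowling, Payberah, Gattami and Johansson for the Gradient overlay network. In their model, a node samples any given node with probability $p_t$ at time $t$, independently over time, and keeps as many similar neighbors as there are nodes with its utility value. The theorem says that, unless all links between nodes of equal utility are present from the start, they are all acquired almost surely if and only if $\prod_t(1-p_t)=0$. The original proof diagonalizes the transition matrices of a Markov chain. Ours is one paragraph long and uses only the pigeonhole principle and the union bound. We also prove that the same criterion governs the complete gradient structure, including the links to the next utility level, when the initial graph does not already have that structure. Finally, for constant $p_t$, we bound the expected time until the whole network has its equal-utility links.

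## I. INTRODUCTION

Gossip protocols can shape an overlay network without central coordination. A peer sampling service [1] offers random candidates to each node, and the node keeps those that it prefers, as in T-Man [2]. In the Gradient overlay [3], the preference depends on a utility value. The nodes should arrange themselves in layers of equal utility, with links leading from each layer to the next higher one.

Terelius et al. [4] introduced a stochastic model of this process and determined the sampling probabilities for which it converges [4, Theorem 4.1]. They follow the number of neighbors of a node that lie outside its layer, which is a time-inhomogeneous Markov chain. One lemma computes a common eigenvector basis for the transition matrices. A second lemma identifies the stationary component of the initial distribution, by induction on partial sums of the eigenvectors. The theorem then follows from the eigenvector expansion and linear independence. Terelius and Johansson later studied networks with churn [5]. We have not had access to the full text of [5], so our comparison is with the proof in the arXiv version of [4], the only proof known to us.

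Our proof follows a single missing link. A link inside a layer is created the first time it is sampled and is never removed. The product in the theorem is therefore the probability that this link stays missing forever, and both directions of the theorem follow at once. No transition probabilities, matrices or auxiliary lemmas are needed.

Fixing one missing item and taking a union bound is the textbook treatment of the coupon collector problem [6, Sec. 3.6], and it has been used for other gossip processes, for example in [7]. Our contribution is the observation that the theorem of [4] reduces to it. Coupon collection can also be treated by multiplicative drift [8], [9, Theorem 2.8]. That route starts from the same observation about links and then requires a recursion for conditional expectations, which our proof avoids. We do borrow the logarithmic potential of drift analysis for the convergence rate.

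## II. PROBLEM SETUP

We use the model of [4]. The nodes are $\mathcal N=\{1,\dots,N\}$, and node $i$ has a utility value $U(i)\in\{1,\dots,n\}$. The layer $\Lambda_u=\{i\mid U(i)=u\}$ has $m_u\ge 1$ nodes, and $m=\max_u m_u$. The utility distance is $d(i,j)=|U(i)-U(j)|$. By the *peers* of $i$ we mean the other nodes in its layer.

At each time $t=0,1,\dots$, node $i$ holds a *similar view* $N_i^s(t)$. The directed graph $\mathcal G(t)$ has a link $(i,j)$ for each $j\in N_i^s(t)$.

**Assumption 1:** The similar view of a node $i\in\Lambda_u$ is a subset of $\mathcal N\setminus\{i\}$ of size $m_u$.

## III. TOPOLOGY DYNAMICS

Fix an initial graph and numbers $p_t$ with $0<Np_t<1$. Every node $i$ runs the following algorithm.

**Algorithm 1.** For $t=0,1,\dots$:

*Step 1.* Independently of its earlier samples, node $i$ samples at most one node. Each $j\in\mathcal N$ is sampled with probability $p_t$, and no node is sampled with probability $1-Np_t$.

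*Step 2.* Suppose that a node $j\notin N_i^s(t)\cup\{i\}$ is sampled and that

$$U(j)\ge U(i)\quad\text{and}\quad d(i,j)\le\max_{k\in N_i^s(t)}d(i,k).\tag{1}$$

Then $N_i^s(t+1)$ is obtained by putting $j$ in place of a member of $N_i^s(t)$ farthest from $i$, with ties broken arbitrarily. Otherwise the view is unchanged.

Let $X_t^{(i)}$ be the number of non-peers in $N_i^s(t)$. A node in $\Lambda_u$ has $m_u-1$ peers, so exactly $X_t^{(i)}-1$ of them are absent from its view.

*Definition 3.1:* The graph $\mathcal G(t)$ is a *gradient topology* if

- **(G1)** $X_t^{(i)}=1$ for every $i$, and
- **(G2)** for every $i$ with $U(i)<n$, the non-peer in $N_i^s(t)$ has utility $U(i)+1$.

The graph *converges to a gradient topology* if both conditions hold for all sufficiently large $t$.

*Remark 3.1:* We have made three conventions of [4] explicit. First, sampling oneself or a current neighbor changes nothing, as Assumption 1 requires. Second, the maximum in (1) is over the similar view. This follows the verbal description in [4], whose formula has the whole neighbor set. The choice has no effect on Theorem 4.1 below. Third, (G2) asks the utility of the last neighbor to settle. Its identity need not settle, because (1) accepts ties.

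## IV. CONVERGENCE ANALYSIS

Theorem 4.1 of [4] concerns (G1), and the extension to (G2) is mentioned there without proof. We treat the two conditions in that order.

Call $(i,j)$ a *missing link* if $j$ is a peer of $i$ and $j\notin N_i^s(0)$. The number of missing links is

$$K=\sum_{i\in\mathcal N}\bigl(X_0^{(i)}-1\bigr)\le N(m-1).$$

We also write

$$Q_t=\prod_{s=0}^{t-1}(1-p_s),\qquad Q=\lim_{t\to\infty}Q_t .$$

### A. Almost Sure Convergence

*Theorem 4.1:* For every initial graph with $K\ge1$,

$$Q\;\le\;\mathcal P\bigl\{X_t^{(i)}\not\to1\text{ for some }i\bigr\}\;\le\;KQ.\tag{2}$$

In particular, $X_t^{(i)}\to 1$ for all $i$ with probability 1 if and only if

$$\lim_{T\to\infty}\prod_{t=0}^{T}(1-p_t)=0.\tag{3}$$

*Proof:* A node $i\in\Lambda_u$ has $m_u$ similar neighbors but only $m_u-1$ peers, so a farthest member of its view is never a peer. Hence a peer is never removed. A sampled peer satisfies (1), so it enters the view if it is not already there. Since $X_t^{(i)}=1$ means that all peers are in the view, convergence fails exactly when, for some missing link $(i,j)$, node $i$ never samples $j$. By independence over time, each of these $K$ events has probability $Q$. Their union therefore has probability between $Q$ and $KQ$. ∎

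*Remark 4.1:* The hypothesis $K\ge1$ cannot be dropped: if $K=0$, then (G1) holds at all times, whatever the $p_t$ are. The proof in [4] establishes necessity for some initial distribution, and (2) establishes it for every initial graph that violates (G1). The statement for a single node with $X_0^{(i)}>1$ has the same proof, with $X_0^{(i)}-1$ in place of $K$. For a random initial graph independent of the samples, averaging gives the bounds $Q\,\mathcal P\{K\ge1\}$ and $Q\,\mathbb E[K]$.

The main theorem of [4] is now proved. We next recover its series form [4, Corollary 4.1].

*Corollary 4.1:* If $K\ge1$, then $X_t^{(i)}\to1$ for all $i$ with probability 1 if and only if $\sum_t p_t=\infty$.

*Proof:* Assumption 1 forces $N\ge2$, so $p_t<1/2$. The inequalities

$$e^{-2x}\le 1-x\le e^{-x},\qquad 0\le x\le \tfrac12,\tag{4}$$

show that $Q=0$ if and only if $\sum_t p_t=\infty$. ∎

The links between layers obey the same criterion.

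*Theorem 4.2:* Suppose that $\mathcal G(0)$ is not a gradient topology. Then $\mathcal G(t)$ converges to a gradient topology with probability 1 if and only if (3) holds.

*Proof:* Let $Q=0$. All factors $1-p_t$ are positive, so $\prod_{t\ge s}(1-p_t)=0$ for every $s$. This product is the probability that a given $i$ never samples a given $j$ from time $s$ on. Hence, almost surely, every node samples every node infinitely often. On this event (G1) holds from some time on, by the proof of Theorem 4.1.

Now fix $i\in\Lambda_u$ with $u<n$, and fix $j\in\Lambda_{u+1}$. Consider a later time at which $i$ samples $j$, and let $k$ be the only non-peer in its view. Either $k=j$, or $j$ replaces $k$ because $d(i,j)=1\le d(i,k)$. From then on, Step 2 admits only nodes of utility $u+1$, and each of them replaces the one non-peer. Thus (G2) holds for all large $t$.

Conversely, let $Q>0$, so that $\sum_tp_t<\infty$ by (4). Choose a node whose initial view violates (G1) or (G2). With probability $\prod_t(1-Np_t)$ it never samples any node, and so keeps that view forever. This probability is positive, because every factor is positive and, by (4), $1-Np_t\ge e^{-2Np_t}$ for all large $t$. ∎

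### B. Convergence Rate Estimation

Let $\tau$ be the first time at which (G1) holds. Stopping the argument for Theorem 4.1 at a finite time gives the following estimate.

*Proposition 4.1:* If $K\ge1$, then for all $t\ge0$,

$$Q_t\le\mathcal P\{\tau>t\}\le KQ_t.\tag{5}$$

If, in addition, $p_t=p$ is constant, then

$$\mathbb E[\tau]\le\frac{1+\ln K}{p}\le\frac{1+\ln\bigl(N(m-1)\bigr)}{p}.\tag{6}$$

*Proof:* We have $\tau>t$ exactly when, for some missing link $(i,j)$, node $i$ does not sample $j$ at any of the times $0,\dots,t-1$. Each of these $K$ events has probability $Q_t$, which gives (5).

For (6), put $a_t=K(1-p)^t$. Let $f(x)=x$ for $0\le x\le1$ and $f(x)=1+\ln x$ for $x\ge1$. The function $f$ is nonnegative, concave and differentiable, with $xf'(x)=\min\{1,x\}$. Therefore

$$f(a_t)-f(a_{t+1})\ge f'(a_t)\,p\,a_t=p\min\{1,a_t\}\ge p\,\mathcal P\{\tau>t\}.$$

Summing over $t\ge0$ gives $p\,\mathbb E[\tau]\le f(K)=1+\ln K$. ∎

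*Remark 4.2:* Restricted to the at most $m-1$ missing links of one node, the argument gives the upper bound $(1+\ln(m-1))/p$ of [4, eq. (11)]. The bound (6) covers all nodes together, and needs no independence between different nodes. It is the generalized coupon collector bound [9, Theorem 2.8] with the missing links as coupons.

## V. CONVERGENCE EXAMPLES

We evaluate the bounds for the three settings simulated in [4], each of which has ten layers of equal size. For $N=100$ and $p=1/200$, we have $K\le900$, and (6) gives $\mathbb E[\tau]<1561$. For $N=500$ and $p=1/1000$, we have $K\le24500$ and $\mathbb E[\tau]<11107$.

The remaining setting has $N=100$ and $p_t=\frac1{100}(1+t/100)^{-2}$. Comparison with an integral gives $1\le\sum_tp_t\le1.01$. Since $p_t\le0.01$ and $e^{-x/(1-x)}\le1-x\le e^{-x}$ for $0\le x<1$,

$$0.36<e^{-1.01/0.99}\le Q\le e^{-1}<0.37 .$$

In expectation, between 36% and 37% of the missing links are therefore never created. This accounts for the lack of convergence observed in [4].

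## VI. CONCLUSIONS

In this paper, we proved the convergence criterion for the Gradient overlay model of [4] by identifying $\prod_t(1-p_t)$ as the probability that a missing link is never sampled. For links inside a layer, the proof uses only two properties of the update rule: a sampled peer is accepted, and no peer is removed. The same viewpoint gave the criterion for the complete gradient structure and, for constant sampling probability, a network-wide bound on the time to complete the layers. The argument relies on Assumption 1 and on a fixed set of nodes, and it does not address churn.
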